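# Thresholds for Stable Seating with Short Preference Lists on Paths and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A host seats $n$ agents on a path or a cycle. Each agent's utility is the sum of its values for its neighbors, and an arrangement is stable if no two agents both gain by exchanging seats. For asymmetric preferences, stable arrangements may not exist. We determine, up to lower-order factors, how sparse the preferences must be to guarantee one for large $n$. Call the agents that an agent values at non-zero its *list*. For binary preferences, lists of length $\eta n^{2/5}$ guarantee stability, where $\eta>0$ is an absolute constant, while lists of length $O(n^{2/5}\log^2 n)$ do not. For arbitrary non-negative values, lists of length $\eta(n/\ln n)^{1/3}$ guarantee stability, while lists of length $n^{1/3+o(1)}$ do not. Neither guarantee limits the number of lists on which an agent appears. If that number is limited too, then values of any sign can be allowed and the threshold is $\Theta(\sqrt n)$. All results hold for both topologies. Each guarantee comes with an algorithm that finds a stable arrangement in expected polynomial time.

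## 1 Introduction

You are planning a banquet, and the reply card asks each guest to name some people they would enjoy sitting beside. The answers will be awkward. Affection will go unreturned, and a few names will turn up on nearly every card. Once dinner starts, any two guests who like each other's seats better will trade them. How many names can you allow on the card and still be sure of a seating plan that lasts the evening?

We study this question in the model of Berriaud, Constantinescu and Wattenhofer [3]. The table is a cycle or a path with $n$ seats, guests assign numerical values to each other, and a guest's utility is the total value of their neighbors. An arrangement is *stable* if no two guests both strictly gain by swapping. Symmetric preferences always admit such an arrangement, but guarantees for asymmetric preferences are scarce. Those in [3] allow at most two classes of indistinguishable guests, or three classes with two values on a cycle. Little more can be expected from these parameters, since four classes with binary values already allow instability on a cycle.

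At a large event, however, most guests are indifferent to most others. We show that this is enough to guarantee stability for non-negative preferences, and we find out how much indifference is needed. A guest's *list* consists of the guests they value at non-zero. Two guests are *acquainted* if at least one lists the other. Bounding the lists is a much weaker restriction than bounding acquaintances, and it is the one a host can enforce.

| Values | Bounded quantity | Always stable up to | Unstable profiles at |
|---|---|---|---|
| Arbitrary | Acquaintances | $\sqrt n/2-1$ (Thm. 5) | $\sqrt n+O(\log n)$ (Thm. 7) |
| Binary | List length | $\eta n^{2/5}$ (Thm. 8) | $O(n^{2/5}\log^2 n)$ (Thm. 10) |
| Non-negative | List length | $\eta(n/\ln n)^{1/3}$ (Thm. 11) | $n^{1/3}e^{O((\log\log n)^2)}$ (Thm. 12) |

*Table 1. Summary of results. Every entry holds for paths and for cycles, for all sufficiently large $n$. Here $\eta>0$ is an absolute constant that we do not optimize. The unstable profiles are obtained by the probabilistic method.*

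**Our Contribution.** We prove worst-case existence theorems for sparse preferences, with algorithms, and show that their exponents are optimal (Table 1). The three restrictions lead to three different exponents: $1/2$, $2/5$ and $1/3$. In particular, letting guests attach weights to the names on their cards shortens the safe list length by a polynomial factor.

The intuition is as follows. When everybody has few acquaintances, we can seat strangers together and avoid the coincidences that make envy mutual. When only the lists are bounded, by $d$ say, about $d^2$ guests can each appear on $n/d$ lists. Their neighbors attract too much envy to be picked blindly. With binary values, we flank such a guest by two admirers, which works if there are more than about $d^{3/2}$ admirers to choose from. With weights, we instead recruit neighbors from outside the roughly $d^3$ people that the popular guests list, and let them choose their own seats. Our unstable profiles show that both limitations belong to the problem itself.

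These results bear on two earlier questions. It was conjectured in [3] that two-valued non-negative preferences are always stable on a path. Our binary constructions show that this fails, and Theorems 8 and 10 locate, for binary values, the list length at which it starts to fail. Ceylan, Chen and Roy [6] left open the complexity of stability for non-negative preferences parameterized by list length, on a path or cycle that may be accompanied by isolated seats. Theorem 11 settles the case without isolated seats. An unstable instance with lists of length $d\ge2$ has only $O(d^3\log d)$ agents, so the problem is fixed-parameter tractable.

**Appendix.** The appendix proves the three probabilistic lemmas stated in Section 3.

## 2 Related Work

The stability notion used here is known as *exchange-stability* in matching theory. Deciding whether an exchange-stable roommate matching exists is NP-hard [5], even with lists of length three [7]. Pittel [12] estimated the number of such matchings under random preferences.

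Bodlaender et al. [4] introduced hedonic seat arrangement on general graphs. Ceylan, Chen and Roy [6] proved that stability is NP-hard to decide on a single path or cycle, and proposed list length as a parameter. Kawase and Miyazaki [11] proved hardness on grids. Other work changes the model. Aziz et al. [2] obtain existence for binary preferences on paths and cycles when only nearby agents may swap, while Wilczynski [16] and Rodríguez [14] study other ways of evaluating a neighborhood. We keep additive utilities and allow all swaps.

The closest results to ours are two in the appendix of [3]. One uses the Lovász Local Lemma to bound the expected number of stable arrangements for *random* binary preferences of average degree at most a small constant times $\sqrt n$. The other uses an Euler tour to seat $2\ell+1$ disjoint copies of an $\ell$-agent binary profile stably, by giving everyone utility zero. Section 4 takes the zero-utility idea from there and extends it to all profiles with few acquaintances.

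Our tools include switching arguments in the style of Dirac [8] and of Sauer and Spencer [15], serial dictatorship (see [1]), and an exponential potential as in Raghavan [13]. We also use the local lemma for permutations of Erdős and Spencer [9], in the algorithmic form of Harris and Srinivasan [10].

## 3 Preliminaries

Let $\mathcal A$ be a set of $n$ agents. A *profile* gives a real value $p_a(b)$ for all distinct $a,b\in\mathcal A$. It is *binary* if all values lie in $\{0,1\}$. An *arrangement* is a bijection from $\mathcal A$ to the seats of a path or a cycle, and its *edges* are the pairs of agents in adjacent seats. The *utility* of $a$ is the sum of $p_a(b)$ over its neighbors $b$. Two agents form a *blocking pair* if swapping their seats strictly increases both utilities. An arrangement is *stable* if it has no blocking pair, and a profile is *unstable* if it has no stable arrangement. All our results apply to both topologies.

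We write $a\to b$ if $p_a(b)\ne0$. We then say that $a$ *lists* $b$ and, for non-negative profiles, that $a$ is an *admirer* of $b$. The list of $a$ is $L(a)=\{b:a\to b\}$.

Non-negativity cannot be dropped from our results on list length. Suppose Alice values Bob at $-1$, Bob values Alice at $1$, everybody else values Bob at $1$ and Alice at $-1$, and all other values are zero. This is an example from [3] with its values shifted. It has lists of length at most two and is unstable on every cycle with $n\ge4$.

**Tools for stability.** A *square* is a tuple $(a,a',b,b')$ of distinct agents with $a\to b'$ and $b\to a'$. Its *sides* are the pairs $aa'$ and $bb'$, and its *targets* are $a'$ and $b'$. An arrangement *realizes* the square if both sides are edges.

**Lemma 1.** *If no agent values a neighbor negatively, then every blocking pair $a,b$ extends to a realized square $(a,a',b,b')$.*

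*Proof.* To gain, $a$ must acquire a listed neighbor $b'$ that it did not have before. This agent was adjacent to $b$ and not to $a$. Likewise, $b$ acquires a listed neighbor $a'$ that was adjacent to $a$ and not to $b$. The four agents are distinct. ∎

Two of our algorithms first seat a set of agents, called the *core*, and then seat the remaining *free* agents. A *core edge* is an edge between two core agents. A *link* is a pair of distinct agents, at least one of them free. A *ban* consists of one link or of two disjoint links. It is *violated* if, in each of its links, the two agents sit at distance at most two.

**Lemma 2.** *There is $\varepsilon>0$ such that the following holds for large $n$. Suppose the core has at most $n/2$ agents, and every agent occurs in at most $\varepsilon n$ one-link bans and at most $\varepsilon n^2$ two-link bans. Then the free agents can be seated without violating any ban, in expected polynomial time.*

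**Tools for instability.** Throughout, $r=\lceil100\ln n\rceil$. A *tournament* on $\mathcal A$ specifies, for every two agents, which one *beats* the other. A *claw* $(a,B)$ consists of a center $a$ and a set $B$ of one or two other agents. Two disjoint claws $(a,B)$ and $(a',B')$ *cross* if $a$ beats all of $B'$ and $a'$ beats all of $B$. A tournament is *good* if, whenever $2r$ pairwise disjoint claws are split into two families of size $r$, some claw of the first family crosses some claw of the second.

**Lemma 3.** *A uniformly random tournament is good with probability $1-o(1)$.*

In any arrangement, any $5x$ agents include $x$ that sit pairwise at distance at least three. For a good tournament this gives:

> (†) Among any $10r$ claws $(a,B)$ with distinct centers, in which $B$ consists of neighbors of $a$, there are two that cross.

If the centers of these two claws swap, each ends up next to the other's whole set $B$.

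**Lemma 4.** *Fix a good tournament, a set $C\subseteq\mathcal A$ partitioned into parts of size $s$, and an integer $j\ge2r$. Let every agent outside $C$ mark every part independently with probability $2r/j$. With probability at least $1-1/n$, the following holds. Take any $2js$ disjoint pairs $(g,c)$, with $g\notin C$ and $c\in C$, whose second entries lie in at most $s$ parts. Then two of them, $(g,c)$ and $(g',c')$, are such that $g$ beats $c'$ and marks its part, and $g'$ beats $c$ and marks its part.*

## 4 Preferences with Few Acquaintances

We begin with the simplest of the three cases, where our bounds are asymptotically within a factor of two.

**Theorem 5.** *If every agent has at most $d$ acquaintances and $n\ge4d^2+3d+4$, then a stable arrangement exists and can be found in polynomial time. The values may be arbitrary.*

*Proof.* Every agent has at least $n/2$ non-acquaintances. By Dirac's theorem [8], whose proof is algorithmic, there is a cyclic arrangement in which no two acquaintances are adjacent. Say that disjoint pairs *clash* if they can be written as $aa'$ and $bb'$ with $a$ acquainted with $b'$ and $b$ acquainted with $a'$. We remove all clashes between edges while keeping acquaintances apart.

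Let the arrangement be $x_1,\dots,x_n$, where $x_nx_1$ clashes with another edge. For $2\le j\le n-2$, reversing $x_1,\dots,x_j$ replaces the edges $x_nx_1$ and $x_jx_{j+1}$ by $x_nx_j$ and $x_1x_{j+1}$. For a fixed agent $x$, at most $d+2d^2$ agents $y$ are acquainted with $x$ or make $xy$ clash with a current edge. Since $x_n$ and $x_1$ are not acquainted, the two new edges clash with each other only if $x_n$ is acquainted with $x_{j+1}$. Altogether this excludes at most $4d^2+3d<n-3$ values of $j$. Any other value reduces the number of clashes, so at most $n^2$ reversals remove them all.

No square is now realized, and this remains true if the cycle is cut into a path. Lemma 1 gives stability. ∎

The next lemma underlies our unstable profiles. It says that, in a stable arrangement, agents whose preferences come from a few large tournaments can hardly sit among themselves.

**Lemma 6.** *Fix a good tournament and a non-negative profile. Let $C\subseteq\mathcal A$ be split into $T$ groups such that, for $c,e\in C$, we have $p_c(e)=1$ if $c$ and $e$ share a group and $c$ beats $e$, and $p_c(e)=0$ otherwise. Suppose that in a stable arrangement $m$ members of $C$ list a neighbor outside $C$. Then only $O(m+rT^2)$ members of $C$ have positive utility or a neighbor in $C$. The implied constant is absolute.*

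*Proof.* For $c\in C$, let $B(c)$ be its set of neighbors from its own group. Call $c$ a *loser* if it lists no neighbor outside $C$ and some member of $B(c)$ beats it. A loser has utility less than $|B(c)|$. If a group had $10r$ losers with the same value of $|B(c)|$, then (†) would give two whose claws $(c,B(c))$ cross, and they would block. So there are $O(rT)$ losers.

Every edge inside a group contains a loser or one of the $m$ given agents. Hence there are $O(m+rT)$ such edges, and $O(m+rT)$ members of $C$ have positive utility.

Now take distinct groups $X,Y$ and consider the edges $xy$ with $x\in X$ and $y\in Y$ both of utility zero. If there were $6r$ of them, then $2r$ would be disjoint. View $r$ of these as claws $(x,\{y\})$ and the others as claws $(y',\{x'\})$. A crossing means that $x$ beats $x'$ and $y'$ beats $y$, so $x$ and $y'$ block. Thus each pair of groups has fewer than $6r$ such edges, and the lemma follows. ∎

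**Theorem 7.** *For all large $n$, there is an unstable profile with values in $\{0,1,2\}$ in which every agent has at most $\sqrt n+O(\log n)$ acquaintances. There is also an unstable binary profile in which every agent has $O(\sqrt{n\log n})$ acquaintances.*

*Proof.* Fix a good tournament, split $\mathcal A$ into $T$ groups of almost equal size, and set all values between different groups to zero.

For the binary profile, apply Lemma 6 with $C=\mathcal A$ and $m=0$. Stability forces $n=O(rT^2)$, which fails when $T$ is a small constant times $\sqrt{n/r}$.

For the other profile, let an agent value a member of its group at $2$ if it beats that member and at $1$ otherwise. In a stable arrangement there are again $O(rT)$ losers, since a loser has utility less than $2|B(c)|$. So all but $O(rT)$ edges join agents of utility zero from different groups. Two disjoint such edges between the same two groups yield a blocking pair, so each pair of groups has at most two. Hence $n-1\le T^2+O(rT)$. This fails for $T=\lfloor\sqrt n-K\ln n\rfloor$ with $K$ a large constant. ∎

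## 5 Binary Preferences with Short Lists

From now on, an agent may have any number of admirers.

### 5.1 Stable Arrangements

**Theorem 8.** *There is $\eta>0$ such that, for all large $n$, every binary profile with lists of length at most $\eta n^{2/5}$ has a stable arrangement. One can be found in expected polynomial time.*

Let $\eta=\min(10^{-3},\varepsilon/300)$, with $\varepsilon$ from Lemma 2. Put $d=\lfloor\eta n^{2/5}\rfloor$ and $\theta=n^{3/5}$, so that
$$d\theta\le\eta n\qquad\text{and}\qquad d^3\le\eta^3\theta^2 .$$

A *celebrity* is an agent with more than $100d$ admirers. Let $C$ be the set of celebrities and $Z=\mathcal A\setminus C$. Then $|C|\le n/100$. A celebrity is *adored* if it has at least $\theta$ admirers in $Z$. The *pool* $Z_c$ of a celebrity $c$ is its set of admirers in $Z$ if $c$ is adored, and all of $Z$ otherwise. Each celebrity will sit between two *guards* from its pool.

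**Lemma 9.** *In expected polynomial time, one can give every celebrity two distinct guards from its pool so that none of the following holds for distinct celebrities $c,e$, a guard $g$ of $c$ and a guard $f$ of $e$:*

- *(P0) $g=f$;*
- *(P1) $c\to f$ and $e\to g$;*
- *(P2) $g\to e$ and $f\to c$, and neither $c$ nor $e$ is adored;*
- *(P3) $c\to e$ and $f\to g$, and $e$ is not adored;*
- *(P4) $c\to e$, and $f$ lists both guards of $c$.*

*Proof.* Every non-empty set of agents has a member with at most $d$ admirers in that set. Repeatedly placing such a member last, we order $C$ so that every celebrity has at most $d$ admirers among earlier celebrities. We choose guards in this order.

For $e$ earlier than $c$, say that the guards chosen for $e$ *spoil* an agent $g\in Z_c$ if making $g$ a guard of $c$ would create one of (P0)–(P3), or one of the following mirror images of (P3) and (P4):

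- (P3′) $e\to c$, the agent $g$ lists a guard of $e$, and $c$ is not adored;
- (P4′) $e\to c$, and $g$ lists both guards of $e$.

If more than a fifth of $Z_c$ is spoiled when the turn of $c$ comes, we abort. Otherwise only (P4) remains to be avoided, and it excludes at most $d\cdot2\cdot d^2$ ordered pairs of guards. So at least
$$\tfrac{16}{25}|Z_c|^2-|Z_c|-2d^3\ \ge\ \tfrac12|Z_c|^2$$
ordered pairs are admissible, and we choose one uniformly at random. Thus, whatever happened before the turn of a celebrity $e$, a given ordered pair is chosen for $e$ with probability at most $2/|Z_e|^2$, and a given agent with probability at most $4/|Z_e|$.

Fix $c$. We bound the sum, over earlier turns, of the conditional expected fraction of $Z_c$ that the turn spoils. Except in the third case, we do this by bounding the sum of the conditional probabilities that a fixed $g\in Z_c$ is spoiled.

- *(P0).* The agent $g$ lies in the pools of at most $d$ adored celebrities. This gives $4|C|/|Z|+4d/\theta\le4/99+o(1)$.
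- *(P1), $e$ not adored.* There are at most $100d$ choices of $e$ and $d$ of $f$, giving $400d^2/|Z|=o(1)$.
- *(P1), $e$ adored.* Here $f\in L(c)$ and $e\in L(f)$. Each of these at most $d^2$ possibilities has probability at most $4/\theta$ and spoils at most $d$ agents. Dividing by $|Z_c|\ge\theta$ gives $4d^3/\theta^2\le4\eta^3$.
- *(P2).* There are at most $d$ choices of $e$ and $\theta$ of $f$, giving $4d\theta/|Z|\le5\eta$.
- *(P3).* There are at most $d$ choices of $e$ and $100d$ of $f$, giving $400d^2/|Z|=o(1)$.
- *(P4′).* By the ordering there are at most $d$ choices of $e$, and $g$ lists at most $d^2$ ordered pairs. This gives $2d^3/\theta^2\le2\eta^3$.

Finally, by the ordering, (P3′) spoils at most $d\cdot2\cdot100d=o(|Z|)$ agents in total, and only when $Z_c=Z$. Hence the conditional expected numbers of spoiled agents always sum to at most $\mu=|Z_c|/20$.

A single turn spoils $O(d)$ agents, plus at most $\theta$ through (P2) when $Z_c=Z$. So it spoils at most $M=O(n^{-1/5})|Z_c|$ agents. Let $X$ be the total number spoiled. Applying $e^x\le1+2x$ for $x\in[0,1]$ turn by turn gives $\mathbb E\,e^{X/M}\le e^{2\mu/M}$. Therefore
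$$\Pr(X>4\mu)\le e^{-2\mu/M}=e^{-\Omega(n^{1/5})}.$$
By a union bound over $c$, we abort with probability $o(1)$, in which case we start again. ∎

*Proof of Theorem 8.* Choose guards by Lemma 9, and write $c(g)$ for the celebrity that $g$ guards. The celebrities and guards form the core. Seat each celebrity between its guards, leaving at least two empty seats on either side of each such block. Every edge of the final arrangement will then be a core edge or a link inside $Z$. We impose three kinds of bans.

- (B1) Take any square with no adored target whose sides are two links inside $Z$, or one such link and a core edge. The links among its sides form a ban.
- (B2) Ban every link inside $Z$ whose two agents have a common admirer.
- (B3) Ban every link $bz$, with $b$ a guard and $z$ free, for which some guard $a$ satisfies $a\to c(b)$, $a\to z$ and $b\to c(a)$.

Only agents of $Z$ occur in bans. A square is determined by its two arcs, so an agent occurs in at most $101d\cdot nd=o(n^2)$ two-link bans.

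For a one-link ban of type (B1), write the square as $(a,a',b,b')$ with $aa'$ the core edge. A given agent plays the role of $b$ in at most $2d^2$ such squares. If it plays the role of $b'$, there are at most $100d$ choices of $a$ and two of $a'$. There are then at most $\theta$ choices of $b\in Z$, since $a'$ is not adored. Types (B2) and (B3) contribute $O(d^2)$ bans per agent. The total is at most $200d\theta+O(d^2)\le\varepsilon n$, so Lemma 2 completes the arrangement without violating a ban.

Suppose $a,b$ block, and let $(a,a',b,b')$ be a realized square.

First suppose that a target is adored, say $a'$. Then $a$ guards $a'$ and lists it, so $a$ must have two listed neighbors after the swap. Also $b\to c(a)$ and $b\ne c(a)$. If $b$ is a celebrity, then (P4) holds. If $b$ is a guard, then (B3) is violated. If $b$ is free, then the two prospective neighbors of $a$ lie in $Z$, sit at distance at most two, and are not both in the core. This violates (B2).

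So neither target is adored, and by (B1) both sides are core edges. Being disjoint, they lie in different blocks. If both targets are guards, we get (P1). If both are celebrities, we get (P2). If there is one of each, we get (P3). Hence there is no blocking pair. ∎

### 5.2 Unstable Profiles

To match the exponent, we force the host to seat celebrities beside their admirers, and arrange that the celebrities then want to trade admirers.

**Theorem 10.** *For all large $n$, there is an unstable binary profile with lists of length $O(n^{2/5}\log^2n)$.*

*Proof.* Let $K$ be a large integer constant, and put
$$T=\lceil n^{2/5}\rceil,\qquad s=KrT,\qquad j=\lceil T/K\rceil,\qquad M=rT^2 .$$
Take $T$ groups of $s$ agents each, and call their $KM$ members *celebrities*. The remaining agents are *commoners*. Note that $js\le2M$.

Draw a uniformly random tournament. Every commoner marks every group independently with probability $2r/j$. Every celebrity *picks* each commoner that it beats independently with probability $n^{-1/5}$. The lists are as follows.

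- A commoner lists the celebrities that it beats in the groups that it marks.
- A celebrity lists the members of its own group that it beats. It also lists each commoner that it picks, provided this commoner marks its group.

With probability $1-o(1)$, the tournament is good and the conclusion of Lemma 4 holds for the groups. By Chernoff bounds, we may also assume that every commoner marks at most $4Kr$ groups and every celebrity lists $O(n^{2/5}\log n)$ commoners. All lists then have length $O(rs)=O(n^{2/5}\log^2n)$.

We need one more property. Put $h=rT$.

> (∗) Any $h$ disjoint celebrity–commoner pairs include two in which each celebrity picks the other's commoner.

Over the choice of both the tournament and the picks, the events "$c$ picks $g$" are independent and have probability $n^{-1/5}/2$. So (∗) fails with probability at most
$$n^{2h}\exp\!\big(-n^{-2/5}h(h-1)/8\big)=o(1).$$

Fix an outcome with all these properties, and suppose there is a stable arrangement. Call a commoner a *guard* if it has a celebrity neighbor. In the four steps below, the implied constants do not depend on $K$.

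*Step 1: $O(M)$ guards have utility zero.* If there were $10js$ of them, we could form $2js$ disjoint edges, each joining such a guard to a celebrity. Since $T\le s$, Lemma 4 would give two guards who list each other's celebrity. They would block.

*Step 2: $O(M)$ guards are listed by a neighbor.* Suppose a celebrity $c$ lists its neighbor $g$, a guard. Then $g$ marks the group of $c$ but does not list $c$. By Step 1 we may assume that $g$ has positive utility. Then its utility is exactly one, and both its neighbors are celebrities from groups that it marks. Classify such guards by this pair of groups, which may coincide. If a class had $10r$ members, then by (†) two of them would each beat both neighbors of the other. Swapping would give both utility two. So there are $O(rT^2)$ such guards.

*Step 3: $O(M)$ celebrities have positive utility or a celebrity neighbor.* This follows from Step 2 and Lemma 6.

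*Step 4: $O(M)$ celebrities of utility zero are listed by a neighboring guard.* Such a guard marks the celebrity's group. If one group had $5h$ of these celebrities, we could form $h$ disjoint edges joining them to such guards. By (∗), two of the celebrities would list each other's guard, and they would block. So the total is less than $5hT=5M$.

A guard of positive utility is adjacent to a celebrity counted in Step 3 or Step 4. Together with Step 1, this shows that there are $O(M)$ guards. Every celebrity has a neighbor, which is a guard or a celebrity, so there are $O(M)$ celebrities. But there are $KM$ of them, a contradiction for large $K$. ∎

## 6 Non-Negative Preferences with Short Lists

In Section 5.1, a guard with one listed neighbor could be tempted only by a seat with two. Weights destroy this property, and the threshold drops.

### 6.1 Stable Arrangements

**Theorem 11.** *There is $\eta>0$ such that, for all large $n$, every non-negative profile with lists of length at most $\eta(n/\ln n)^{1/3}$ has a stable arrangement. One can be found in expected polynomial time.*

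*Proof.* Let $\eta=\min(1/50,\varepsilon/3)$, and put
$$d=\big\lfloor\eta(n/\ln n)^{1/3}\big\rfloor,\qquad \theta=\frac{\eta^2n}{d\ln n},\qquad \sigma=\frac{\eta n}{\ln n}.$$
Write $I(c)$ for the number of admirers of $c$. Call $c$ a *celebrity* if $I(c)>\theta$, and a *star* if moreover $I(c)>\sigma$. Let $C$ be the set of celebrities and $Z=\mathcal A\setminus C$. Since $\sum_cI(c)\le nd$, we have $d|C|\le\eta n$, and there are at most $d\ln n/\eta$ stars.

**Choosing the core.** Every celebrity receives two guards, and $c(g)$ denotes the celebrity that $g$ guards. A guard of a star is called a *star guard* and also receives a *companion* $h(g)$. All other guards are *ordinary*. The core consists of $C$ and the guards and companions chosen so far, so it never has more than $5|C|$ agents.

For $w\in Z$, let the *load* $\ell(w)$ be the sum of $I(c(g))$ over the ordinary guards $g$ that list $w$. Let $\Phi=\sum_{w\in Z}e^{\ell(w)/\sigma}$. While some celebrity has fewer than two guards, choose an agent $g$ such that:

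- (G1) $I(g)\le4d$;
- (G2) $g$ is neither in the core nor listed by a core agent;
- (G3) $g$ lists no guard and no companion;
- (G4) $\sum_{w\in L(g)\cap Z}e^{\ell(w)/\sigma}\le4\theta\Phi/n$.

By averaging, (G1) and (G4) each exclude at most $n/4$ agents. Condition (G2) excludes at most $5|C|(d+1)\le10\eta n$. Condition (G3) excludes at most $2|C|\cdot4d+(2d\ln n/\eta)\theta\le10\eta n$. So $g$ exists, and it lies in $Z$.

Let $h\ne g$ be a favorite of $g$ among the agents of $Z$ outside the core. By (G3), no agent of $Z$ is worth more to $g$ than $h$. Among the celebrities with fewer than two guards, $g$ now chooses one of highest score. The score of $c$ is $p_g(c)+p_g(h)$ if $c$ is a star, and $p_g(c)$ otherwise. If $g$ chooses a star, then $h$ becomes its companion.

The loads change only when $g$ is ordinary. In that case $I(c(g))\le\sigma$, so by (G4) the potential $\Phi$ grows by a factor of at most $1+8\theta I(c(g))/(n\sigma)$. The values $I(c(g))$ sum to at most $2nd$ over all guards. At the end, therefore, $\Phi\le n\,e^{16\theta d/\sigma}$, and for every $w\in Z$,
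$$\ell(w)\le\sigma\ln n+16\theta d\le2\eta n.\tag{1}$$

Seat each celebrity between its guards, and each companion on the outer side of its guard. Leave at least two empty seats on either side of each block. The construction has three useful properties.

- (i) Every core edge contains exactly one guard, and any two companions sit at distance at least three.
- (ii) The only core agents that may list a guard $g$ are the companions of $g$ and of later guards. This follows from (G2) and (G3).
- (iii) A guard's utility is at least its total value for the core neighbors of any later guard. Indeed, the later guard's celebrity was still available, and a star's score included a favorite from $Z$.

**Seating the free agents.** We impose two kinds of bans.

- (D1) Take any square $(a,a',b,b')$ in which neither $a$ nor $b$ is a star guard, and whose sides are two links inside $Z$, or one such link and a core edge. The links among its sides form a ban.
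- (D2) Ban every link whose two agents are listed by the same star guard.

An agent occurs in at most $(d+\theta)nd=o(n^2)$ two-link bans, and in at most $2d^2\ln n/\eta=o(n)$ bans of type (D2).

For a one-link ban of type (D1), let $aa'$ be the core edge. A given agent plays the role of $b$ in at most $2d^2$ such squares. Suppose it plays the role of $b'$. If $a$ is a guard, then $a$ is ordinary and $a'=c(a)$, which gives at most $\ell(b')$ squares. Otherwise $a'$ is a guard, which by (G1) gives at most $\theta\cdot2\cdot4d=o(n)$ squares. By (1), every agent occurs in at most $3\eta n\le\varepsilon n$ one-link bans. Lemma 2 completes the arrangement without violating a ban.

**Star guards do not block.** Let $a$ be a star guard, and let $b$ be any other agent that is not an earlier guard. We show that $a$ does not gain by swapping with $b$. The prospective neighbors of $a$ lie among $b$ and the neighbors of $b$, so they sit at distance at most two.

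If $a$ lists a free prospective neighbor, then by (D2) it lists no other prospective neighbor. It then gets at most $p_a(h(a))$. Otherwise only core agents contribute to its new utility, and guards contribute nothing by (ii). There are three cases.

- If $b$ is a later guard, then (iii) applies.
- If $b$ is a celebrity, then $a$ gets $p_a(c(a))$ when $b=c(a)$, and zero otherwise.
- If $b$ is a companion or is free, then the prospective neighbors include no celebrity and at most one companion. So $a$ gets at most $p_a(h(a))$.

In no case does $a$ gain. An earlier guard does not gain by swapping with $a$ either, by (iii), since both neighbors of $a$ are in the core. So $a$ is in no blocking pair.

**Nobody else blocks.** Suppose $a,b$ block, and let $(a,a',b,b')$ be a realized square. Neither $a$ nor $b$ is a star guard. Every edge is a core edge or a link inside $Z$, so by (D1) both sides are core edges.

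Suppose $b'$ is a guard. By (ii), $a$ is a companion, so $a'$ is its guard and is later than $b'$. Applying the same argument to $b\to a'$ shows that $b'$ is later than $a'$, a contradiction. By symmetry, neither target is a guard.

By (i), both $a$ and $b$ are then ordinary guards. Say $a$ is the earlier one, and let $z$ be the free neighbor of $b$. If $a\to z$, then the square $(a,a',b,z)$ violates (D1). Otherwise $a$ does not gain, by (iii). Hence the arrangement is stable. ∎

### 6.2 Unstable Profiles

In Theorem 10, each celebrity had to list many of the commoners who might sit beside it. Weights let us repeat the argument of Step 1 along a hierarchy of ever smaller blocks. This confines each commoner to very few celebrities, so the celebrities need much shorter lists.

**Theorem 12.** *For all large $n$, there is an unstable non-negative profile with $O(\log\log n)$ distinct values and lists of length at most $n^{1/3}e^{O((\log\log n)^2)}$. Moreover, for every fixed $k\ge1$ and all large $n$, there is one with at most $k+3$ values and lists of length at most $n^{1/3+2^{-k}}$.*

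*Proof.* Let $k\ge1$ be any integer with $n^{(2/3)2^{-k}}\ge\ln^3n$, so that $2^k\le\ln n$. Put
$$b=\big\lceil n^{(2/3)2^{-k}}\big\rceil,\qquad s_i=b^{2^i}\quad(0\le i\le k),\qquad R=s_k=(1+o(1))n^{2/3}.$$
Designate $R$ agents as *celebrities* and the rest as *commoners*. Partition the celebrities into nested *blocks*. A level-$i$ block has $s_i$ members, and each level-$(i+1)$ block is a union of $s_i$ level-$i$ blocks. Fix a good tournament.

**The profile.** For $i<k$, put $j_i=\lceil s_i/\ln n\rceil$, and let every commoner mark every level-$i$ block independently with probability $2r/j_i$. The unique level-$k$ block is *active* for every commoner. A lower block is active for $g$ if $g$ marks it and its parent block is active for $g$.

For a commoner $g$ and a celebrity $c$, let $\lambda(g,c)$ be the lowest level of a block that contains $c$ and is active for $g$. As an exception, set $\lambda(g,c)=-1$ if this level is $0$ and $g$ beats $c$. Define
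$$p_g(c)=\begin{cases}3^{\,k-\lambda(g,c)}&\text{if }\lambda(g,c)<k,\\0&\text{otherwise,}\end{cases}\qquad\quad p_c(g)=\begin{cases}3&\text{if }\lambda(g,c)=0,\\0&\text{otherwise.}\end{cases}$$
Commoners value each other at zero. Separately from the blocks, split the celebrities into $T=\lfloor\sqrt R/\ln n\rfloor$ groups of almost equal size, and let them value each other as in Lemma 6. At most $k+3$ values are used.

With probability $1-o(1)$, the conclusion of Lemma 4 holds at every level $i<k$, with $s=s_i$ and $j=j_i$. By Chernoff bounds, we may also assume that every commoner marks $O(\log^2n)$ blocks of level $k-1$, each of size $\sqrt R$, and that every level-$0$ block is active for at most
$$2n\prod_{i<k}\frac{2r\ln n}{s_i}=\frac{2nb}{R}\,(2r\ln n)^k$$
commoners. Fix such an outcome. All lists have length $O\big(n^{1/3}\,b\,(2r\ln n)^k\big)$.

For fixed $k$ and large $n$, this is at most $n^{1/3+2^{-k}}$. For the largest permitted $k$, we have $b=O(\log^6n)$ and $k=O(\log\log n)$, which gives the first bound in the theorem.

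**Instability.** Suppose there is a stable arrangement. A *guard* is a commoner with a celebrity neighbor. For each guard $g$, fix a celebrity neighbor $c(g)$ minimizing $\lambda(g,\cdot)$, and call this minimum the *level* of $g$. Consecutive positive values of a commoner differ by a factor of three. So a guard of level $i$ gains by moving next to any celebrity $c$ with $\lambda(g,c)<i$. We count the guards level by level.

*Level $i+1$, for $0\le i<k$.* Fix a level-$(i+1)$ block $Q$, and consider the guards $g$ of level $i+1$ with $c(g)\in Q$. The block $Q$ is active for all of them. If there were $10j_is_i$ such guards, then $2j_is_i$ of the pairs $(g,c(g))$ would be disjoint. By Lemma 4, two of the guards would each mark the level-$i$ block of the other's celebrity. These blocks would be active for them, so both guards would gain by swapping. Summing over the $R/s_i^2$ choices of $Q$, there are $O(R/\ln n)$ guards of this level.

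*Level $0$.* Suppose $10r$ guards of level $0$ have $c(g)$ in the same level-$0$ block. This block is active for all of them. By (†), two of them beat each other's celebrity, so both would reach level $-1$ by swapping. Hence there are $O(rR/b)$ guards of level $0$.

*Level $-1$.* Let $c=c(g)$ for such a guard $g$, and let $B(c)$ be the set of commoners next to $c$ for which the level-$0$ block of $c$ is active. Since $g\in B(c)$ and $p_c(g)=0$, the utility of $c$ is at most $3(|B(c)|-1)+1<3|B(c)|$. Suppose a level-$0$ block has $10r$ such celebrities with the same value of $|B(c)|$. By (†), two of their claws $(c,B(c))$ cross, and swapping gives each of the two at least $3|B(c)|$. Hence there are $O(rR/b)$ such celebrities, and $O(rR/b)$ guards of level $-1$.

In total there are $O(kR/\ln n+rR/b)=o(R)$ guards, so $o(R)$ celebrities have a commoner neighbor. Since $rT^2=o(R)$, Lemma 6 shows that $o(R)$ celebrities have a celebrity neighbor. But each of the $R$ celebrities has some neighbor, a contradiction. ∎

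## 7 Conclusions and Future Work

On long paths and cycles, sufficiently sparse preferences can always be seated stably, with no assumption of symmetry or of few agent classes. The critical list length is $n^{2/5+o(1)}$ for binary values and $n^{1/3+o(1)}$ for non-negative values. For arbitrary values, the critical number of acquaintances is $\Theta(\sqrt n)$.

For a fixed number $v\ge3$ of non-negative values, our results place the exponent between $1/3$ and $2/5$ and show that it tends to $1/3$ as $v$ grows. Its exact value is open already for $v=3$. We also leave open the lower-order factors in Table 1, deterministic algorithms for Theorems 8 and 11, and the complexity of deciding stability just above each threshold. Finally, it would be interesting to know whether the same exponents govern other tables, such as the $2\times m$ grid.

## A Omitted Proofs

### A.1 Proof of Lemma 2

We use the following theorem of Harris and Srinivasan [10]. Consider a uniformly random bijection and a family of bad events, each prescribing the images of some elements. Write $E\sim E'$ if the two events mention a common element of the domain or of the range. Suppose there are numbers $\mu(E)\ge0$ with
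$$\mu(E)\ge\Pr(E)\prod_{E'\sim E}\big(1+\mu(E')\big)\quad\text{for every bad event }E.$$
Then their swapping algorithm finds a bijection avoiding all bad events, after at most $\sum_E\mu(E)$ resampling steps in expectation.

Assign the free agents to the empty seats uniformly at random. For each ban, and each placement of its free agents that violates it, introduce a bad event. There are polynomially many of these, and one that places $f\le4$ agents has probability $O(n^{-f})$.

The agents of a link can be brought within distance two in $O(1)$ ways if one of them is free, and in $O(n)$ ways if both are. So the events of an $i$-link ban have total probability $O(n^{-i})$. Hence the events mentioning a given agent have total probability $O(\varepsilon)$.

Now fix an empty seat $v$ and consider the events that mention it. If the agent placed at $v$ is linked to a core agent, that core agent is one of at most four within distance two of $v$. These events have total probability $O(\varepsilon)$, by the assumption on the number of bans containing a given agent. Otherwise the agent at $v$ belongs to a link of two free agents, and only $O(1)$ placements of that link use $v$. An $i$-link ban then contributes $O(n^{-i-1})$. There are at most $\varepsilon n^{i+1}$ such bans, so the total is again $O(\varepsilon)$.

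Choose $\varepsilon$ so small that, for every agent and every seat, the events mentioning it have total probability at most $1/24$. Put $\mu(E)=2\Pr(E)$. An event mentions at most four agents and four seats, so the product above is at most $e^{2/3}<2$. The theorem applies, and $\sum_E\mu(E)=O(n)$. ∎

### A.2 Proof of Lemma 3

There are at most $n^3$ claws, and hence at most $n^{6r}$ choices of the two families. Fix one. Each of the $r^2$ pairs of claws from different families crosses with probability at least $1/16$. These events are independent, since they concern disjoint sets of arcs. So the tournament fails to be good with probability at most $n^{6r}(15/16)^{r^2}$. This is $o(1)$, because $100\ln(16/15)>6$. ∎

### A.3 Proof of Lemma 4

Fix distinct parts $X_1,\dots,X_j$ and disjoint sets $G_1,\dots,G_j$, each consisting of $j$ agents outside $C$. Call a pair of distinct indices $\{i,i'\}$ *rich* if at least $r$ members of $G_i$ mark $X_{i'}$ and at least $r$ members of $G_{i'}$ mark $X_i$.

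Both counts are binomial with mean $2r$. By the Chernoff bound, a given pair fails to be rich with probability at most $2e^{-r/4}\le n^{-24}$. Different pairs concern disjoint sets of marks. So the probability that some choice of parts and sets has no rich pair is at most
$$n^{j+j^2}\,n^{-12j(j-1)}\le1/n .$$

Assume every choice has a rich pair, and take $2js$ pairs $(g,c)$ as in the statement. At least $j$ parts each contain $j$ or more of their second entries, since otherwise there would be fewer than $js+sj$ pairs. Let $X_1,\dots,X_j$ be such parts, and let $G_i$ consist of $j$ agents paired with members of $X_i$.

A rich pair $\{i,i'\}$ gives $r$ claws $(g,\{c\})$ with $c\in X_i$ and $g$ marking $X_{i'}$, and $r$ claws $(g',\{c'\})$ with $c'\in X_{i'}$ and $g'$ marking $X_i$. These $2r$ claws are disjoint. As the tournament is good, a claw of the first family crosses a claw of the second, which gives the two required pairs. ∎
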